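# Structural nested rate models without death records: estimating effects on mortality from recurrent events

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for the effects of a time-varying exposure on recurrent events ordinarily require deaths to be recorded. We ask what the structural nested rate model of Mork et al. (2025) can deliver when they are not. We show that the short-term and delayed effects on mortality are identified from event times, exposures and covariates alone. At every interior law of the model, the survival curve is identified if and only if exposure has a nonzero short-term effect on the event rate. In that case the effects on the unobserved deaths can be estimated at rate $n^{-1/2}$, whereas the optimal rate for the effects on the observed events, and for survival, is $n^{-1/3}$. If $n_1$ of the $n$ individuals are linked to a death registry, the latter rate becomes $\min\{n^{-1/3},(nn_1)^{-1/4}\}$, which can be faster than the rate from either data source alone. We give explicit estimators and matching local lower bounds.

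## 1 Introduction

Hospital discharge files and insurance claims describe recurrent illness in detail, but they often miss deaths outside hospital. Linkage to a death registry is costly and may be possible only for a subsample. Without it, a person who has died looks the same as one who has stayed well. This matters for an exposure such as air pollution, which by shortening life can lower the number of admissions while raising the admission rate of the living.

Structural nested models (Robins, 1994) were adapted to survival probabilities by Picciotto et al. (2012) and Seaman et al. (2020), and to competing risks by Li et al. (2026). Mork et al. (2025) introduced the SNCURE model, in which current and past exposures act additively on the event rate of survivors. They handle selection by death with weights from the model of Seaman et al. Other recent causal methods for recurrent and terminal events include those of Huang et al. (2026) and Kundu et al. (2026). All of these methods need the terminal event to be recorded. In particular, although the exposure in Mork et al. is external and is still measured after death, each of their estimating functions contains the at-risk indicator.

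Unobserved death has been studied extensively in marketing, where customers leave without notice (Schmittlein et al., 1987; Schweidel and Knox, 2013; Ghosh and Schein, 2026). However, those models separate inactivity from death through parametric laws for the events and the lifetime. Two other ideas are closer to ours. Catch–effort methods take the response to a known effort as proportional to the size of an unseen population (Leslie and Davis, 1939; DeLury, 1947). Duration models with frailty can be identified from behavior near time zero, before selection has acted (Ridder and Woutersen, 2003).

In this work we remove the death records from the SNCURE setting. Exposure can raise the event rate only of those who are alive, so the size of the response measures how many they are.

We make three contributions, which to our knowledge are new. First, we determine which parameters remain identified, with no parametric model for the baseline rate, the baseline hazard or the dependence among events. Second, we construct root-$n$ estimators of the mortality effects that use no death. Third, we find the minimax rate for the rate effects and the survival curve for every amount of registry linkage. Its endpoints have analogues for current status data: $n^{-1/3}$ without exact failure times (Groeneboom and Wellner, 1992) and $n^{-1/2}$ with a positive fraction of them (Huang, 1999).

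Sections 2 and 3 give the model and the identification theorem. Section 4 presents the estimators and their asymptotic theory, and Section 5 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Notation and Assumptions

Individuals are alive at time $0$ and are followed over $[0,\tau)$, where $\tau=K+1$ is a fixed integer. Whenever a time $t$ appears, including inside an integral, we write $k=\lfloor t\rfloor$ and $u=t-k$.

Covariates $L_k$ and then an exposure $A_k\in[0,1]$ are recorded at the start of period $k$. Let $N(t)$ count the recurrent events and let $D$ be the time of death. Put $Y(t)=I(D\ge t)$ and $S(t)=P(D\ge t)$. The history $H_k$ consists of $L_0,\dots,L_k$, of $A_0,\dots,A_{k-1}$, and of the event times before $k$. Exposures before entry are included in $L_0$.

The record $O$ of an individual contains all covariates, exposures and event times, but not $D$. We observe $n$ independent, identically distributed records. For a random subsample of size $n_1\in\{0,\dots,n\}$, labeled as the first $n_1$ individuals, we also observe $D\wedge\tau$. Fix a constant $B>1$.

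**Assumption 1.**

a. *External exposure and covariates.* Given the whole past, including vital status, $L_k$ and $A_k$ are drawn from kernels that depend only on the past of $O$.

b. *Bounded intensities.* Events and death do not occur simultaneously, and have intensities $Y(t)\lambda(t)$ and $Y(t)h(t)$. Here $\lambda(t)$ and $h(t)$ are measurable functions of $t$, $H_k$, $A_k$ and the event times in $[k,t)$, with $B^{-1}\le\lambda\le B$ and $0\le h\le B$.

c. *No unmeasured confounding.* The law under an intervention that fixes exposures is obtained by inserting the fixed values into $\lambda$, $h$ and the covariate kernels.

d. *Exposure variation.* Given $H_k$, the second moment matrix of $(1,A_k,A_k^2)$ has smallest eigenvalue at least $B^{-1}$.

Part a suits area-level variables, which do not reveal vital status. It allows exposure to depend on earlier events. Part c is the g-formula of Robins (1986). Part d requires at least three exposure levels.

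By a *law* we mean a collection of kernels and intensities defined at every history. A law is *interior* if $\lambda$ and $h$ stay a positive distance from the ends of their ranges in part b.

Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $A_k$ given $H_k$, and define
$$\Delta_k=A_k-\mu_k,\qquad Z_k=\Delta_k/\sigma_k^2,\qquad Q_k=\Delta_k^2-\sigma_k^2-Z_kE(\Delta_k^3\mid H_k).$$
Given $H_k$, the variable $Z_k$ has mean zero and $Z_kA_k$ has mean one, while $Q_k$ is the residual of $A_k^2$ after regression on $(1,A_k)$. By part d, both $\sigma_k^2$ and $E(Q_k^2\mid H_k)$ are at least $B^{-1}$.

## 3 Structural nested rate model

### 3.1 The model

For $0\le j\le k$, let $E_j^a$ denote expectation given $H_j$, $A_j=a$ and $D\ge j$, with all later exposures set to zero. The counterfactual survival probability and the event rate among survivors are
$$s_j(t,a)=E_j^aY(t),\qquad r_j(t,a)=E_j^a\{Y(t)\lambda(t)\}/s_j(t,a).$$
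Both are functions of $H_j$. Fix a maximal lag $M\le K$. For $0\le k-j\le M$ we assume
$$r_j(t,a)=r_j(t,0)+\beta_{k-j}\,a,\tag{1}$$
$$s_j(t,a)=s_j(t,0)\,e^{-a\,c(t-j)},\qquad c(x)=\int_0^x\alpha_{\lfloor v\rfloor}\,dv.\tag{2}$$
Equation (1) is the SNCURE model, with past events included in the history. Equation (2) is the survival model behind its weights. Thus $\beta_m$ and $\alpha_m$ are the effects at lag $m$ on the event rate and on the death hazard. Both lie in $[-B,B]$.

Let $\mathcal M$ be the set of laws satisfying Assumption 1, (1) and (2). For example, these equations hold if covariates evolve autonomously and both intensities are additive in the lagged exposures, with bounded baselines that share an unmeasured frailty.

Define
$$W_j(t)=\exp\Big\{\sum_{i=j}^kA_i\,c(t-i)\Big\},\qquad \pi_j=P(D\ge j\mid H_j),\qquad g_j(t)=\pi_js_j(t,0).$$
The next lemma is the blipping-down argument of Seaman et al. and Mork et al., stated without conditioning on survival.

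**Lemma 3.1.** *For a law in $\mathcal M$ and $0\le k-j\le M$,*
$$E\{W_j(t)Y(t)\mid H_j,A_j\}=g_j(t),\tag{3}$$
$$E\Big[W_j(t)Y(t)\Big\{\lambda(t)-\sum_{i=j}^k\beta_{k-i}A_i\Big\}\Bigm| H_j,A_j\Big]=g_j(t)\,r_j(t,0).\tag{4}$$

### 3.2 Identification

Taking $j=k$ gives a relation in which vital status does not appear on the left:
$$E\{W_k(t)\,dN(t)\mid H_k,A_k\}=g_k(t)\{r_k(t,0)+\beta_0A_k\}\,dt.\tag{5}$$
Multiplying by $Z_k$ extracts the slope in $A_k$:
$$E\{Z_kW_k(t)\,dN(t)\mid H_k\}=\beta_0g_k(t)\,dt=\beta_0E\{W_k(t)Y(t)\mid H_k\}\,dt.\tag{6}$$
The observable $Z_k\,dN(t)$ can therefore replace $\beta_0Y(t)\,dt$ in a weighted estimating equation. Moreover, (3) gives $S(t)=E\{g_k(t)/W_k(t)\}$, so
$$E\{\Gamma(t)\,dN(t)\}=\beta_0S(t)\,dt,\qquad \Gamma(t)=Z_kW_k(t)\,E\{W_k(t)^{-1}\mid H_k\}.\tag{7}$$

We call a quantity *identified at $P$* if it has the same value at every law in $\mathcal M$ that gives $O$ the same distribution as $P$.

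**Theorem 3.2 (Identification without death records).** *Let $P\in\mathcal M$.*

*(a) The vector $\alpha=(\alpha_0,\dots,\alpha_M)$ is identified, and $\beta=(\beta_0,\dots,\beta_M)$ is identified up to a positive factor.*

*(b) If $\beta_0\ne0$, then $\beta$, the survival curve $S$, and the joint law of $O$ and $\lfloor D\rfloor\wedge K$ are identified.*

*(c) Suppose $\beta_0=0$ and $P$ is interior, and fix $t\in(0,\tau)$. For every small $\epsilon>0$, some law in $\mathcal M$ gives $O$ the same distribution as $P$ but has rate effects $\beta/(1-\epsilon)$ and survival probability $(1-\epsilon)S(t)$ at $t$.*

By part (c), delayed effects cannot take the place of a short-term effect, however large they are.

**Remark 3.3.** Survival at the period boundaries needs much less than the full model. Assumption 1b gives $s_k(t,a)=1+O(u)$. Hence (1) at lag zero, without (2), implies
$$v^{-1}E[Z_k\{N(k+v)-N(k)\}\mid H_k]\to\beta_0\pi_k\qquad(v\downarrow0).$$
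Since $\pi_0=1$, this determines $\beta_0$ and, if $\beta_0\neq0$, every $\pi_k$.

## 4 Estimation

Throughout this section $\beta_0\ne0$. We write $P_n$ for the average over all $n$ records. Conditional moments of $A_k$ are computed from a fitted exposure model. An estimator whose defining equation has no solution, or whose denominator vanishes, is set to zero.

### 4.1 Mortality effects and relative rate effects

Let $\gamma_m=\beta_m/\beta_0$. For $m=1,\dots,M$ define
$$U_0=\int_0^\tau Q_kW_k(t)\,dN(t),\qquad U_m=\int_m^\tau\Delta_{k-m}Z_kW_{k-m}(t)\,dN(t),$$
$$V_m=\int_m^\tau\Delta_{k-m}\Big\{1-\mu_kZ_k-Z_k\sum_{i=1}^m\gamma_iA_{k-i}\Big\}W_{k-m}(t)\,dN(t).$$
The function $U_0$ has mean zero because (5) is affine in $A_k$. The others arise from (3) and (4) through the substitution (6). Each is a sum over event times, and no risk set is needed.

The equation $P_nU_0=0$ may have several roots in $\alpha_0$. We take $\hat\alpha_0$ to be a root in $[-2B,2B]$ nearest to the pilot value
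$$\check\alpha_0=-\frac{2P_n\{Q_0N(v)\}}{v\,P_n(Q_0^2)\,P_n\{Z_0N(v)\}},\qquad v=n^{-1/5}.$$
For $m=1,\dots,M$ in turn, we insert the earlier estimates and solve $P_nU_m=0$ for $\hat\alpha_m\in[-2B,2B]$. We then solve the linear equation $P_nV_m=0$ for $\hat\gamma_m$.

### 4.2 Rate effects and survival

Equation (7) determines the product $\beta_0S(t)$, and $S(0)=1$ fixes the scale. Put
$$w=\max\{n^{-1/3},(n_1/n)^{1/2}\},\qquad \delta_n=(nw)^{-1/2}=\min\{n^{-1/3},(nn_1)^{-1/4}\}.$$
Let $I_t\subset[0,\tau]$ be a closed interval of length $w$ containing $t$, and define
$$\hat G(t)=w^{-1}P_n\int_{I_t}\hat\Gamma\,dN,$$
where $\hat\Gamma$ uses $\hat\alpha_0$. This estimates $\beta_0$ times the average of $S$ over $I_t$.

The linked records are used to estimate the difference between that average and $S(t)$. If $n_1>n^{1/3}$, let $\hat R(t)$ be their mean of $w^{-1}\int_{I_t}\{Y(v)-Y(t)\}\,dv$. Otherwise put $\hat R(t)=0$. The estimators are
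$$\hat\beta_0=\frac{\hat G(0)}{1+\hat R(0)},\qquad \hat\beta_m=\hat\gamma_m\hat\beta_0,\qquad \hat S(t)=\frac{\hat G(t)}{\hat\beta_0}-\hat R(t).\tag{8}$$

### 4.3 Asymptotic results

**Assumption 2 (Parametric exposure model).** The exposure kernels have densities $f_k(a\mid H_k;\theta)$ with respect to a fixed finite measure. Their first two derivatives in the finite-dimensional parameter $\theta$ are uniformly bounded near its true value. An estimator based on the records $O$ satisfies $\hat\theta-\theta=P_n\ell+o_P(n^{-1/2})$, where $\ell$ has mean zero and finite variance. Also, $n^{1/2}(\hat\theta-\theta)$ is tight uniformly over the laws in $\mathcal M$ with these exposure kernels.

A known randomization scheme is the special case with nothing to estimate.

**Theorem 4.1 (Root-$n$ estimation of mortality effects).** *Let $P\in\mathcal M$ have $\beta_0\ne0$, and let Assumption 2 hold. Write $\vartheta=(\alpha_0,\dots,\alpha_M,\gamma_1,\dots,\gamma_M)$ and $\Psi=(U_0,\dots,U_M,V_1,\dots,V_M)$. Then*
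$$\hat\vartheta-\vartheta=-J^{-1}P_n(\Psi+J_\theta\ell)+o_P(n^{-1/2}),$$
*where $J=E(\partial\Psi/\partial\vartheta)$ is triangular and nonsingular, and $J_\theta=E(\partial\Psi/\partial\theta)$.*

Thus $\hat\vartheta$ is asymptotically normal with the usual sandwich covariance. This holds even when $n_1=0$.

**Theorem 4.2 (Rate effects and survival).** *Assume the conditions of Theorem 4.1.*

*(a) For any sequence $0\le n_1\le n$, every $m\le M$ and every $t\in(0,\tau)$,*
$$\hat\beta_m-\beta_m=O_P(\delta_n),\qquad \hat S(t)-S(t)=O_P(\delta_n).$$
*For each $b>0$ this holds uniformly over the laws in $\mathcal M$ with the given exposure kernels and $|\beta_0|\ge b$.*

*(b) Suppose that $n_1/n^{1/3}\to\infty$ and $n_1/n\to0$, and that $\lambda$ and $h$ are right-continuous at $0$ along the event-free path. Then*
$$(nn_1)^{1/4}(\hat\beta_0-\beta_0)\rightsquigarrow \mathcal N\Big(0,\ E\{Z_0^2\lambda(0)\}+\tfrac13\beta_0^2\,E\{h(0)\}\Big).$$

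**Theorem 4.3 (Local lower bound).** *Let $P\in\mathcal M$ be interior with $\beta_0\ne0$. Let the target $\nu$ be either a coefficient $\beta_m$ that is nonzero at $P$, or $S(t)$ for some $t\in(0,\tau)$. For each $\eta>0$ there is $c_0>0$ with the following property.*

*For all $n\geq1$ and $0\le n_1\le n$ there is a law $P^*\in\mathcal M$, with the same kernels, $\alpha$ and $\gamma$ as $P$, with $|\beta_0^*|\ge|\beta_0|$, and with intensities uniformly within $\eta$ of those of $P$, such that every estimator $\hat\nu$ satisfies*
$$\max_{P'\in\{P,P^*\}}P'\big\{|\hat\nu-\nu(P')|\ge c_0\delta_n\big\}\ge\tfrac14 .$$

Theorems 4.2 and 4.3 show that $\delta_n$ is the minimax rate. Knowing the exposure law, the mortality effects and the ratios $\gamma_m$ would not improve it.

Linkage improves the rate once $n_1\gg n^{1/3}$, although the linked records alone match the rate $n^{-1/3}$ only at $n_1=n^{2/3}$. At that size the two sources together give $n^{-5/12}$. The rate $n^{-1/2}$ requires a positive fraction of the cohort to be linked.

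The lower bound compares $P$ with a population that has slightly fewer survivors, each with a proportionally higher event rate. The difficulty is that every event proves a person to be alive, and that (1) and (2) must continue to hold after every event history. Section S4 gives a construction that meets both requirements exactly.

## 5 Discussion

With an external exposure, the SNCURE equations and their survival model determine the effects on mortality even if no death is recorded. When $\beta_0\neq0$, the slower rate for the vector $\beta$ comes from a single scale factor.

The additive structure is essential to our argument. A short-term effect that weakened with age would be read as mortality, and $\hat\alpha_0$ attributes all curvature in the exposure response to death. Unrecorded permanent exit from the database would also be counted as death.

The diagonal of $J$ is proportional to $\beta_0$, so precision is poor when the short-term effect is weak. In the Medicare analysis of Mork et al., the robust estimate of $\beta_0$ is smaller than its standard error, and we would not expect useful estimates there. Strong repeated stimuli, such as randomized prompts in a study with silent dropout, are a more promising application.

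We have not studied finite-sample performance, nonparametric exposure models or optimal constants. Our rates are for bounded intensities, and smoothness in time may permit faster ones. Finally, Mork et al. also model exposures received before entry. Our positive results hold under those extra restrictions, and so does Theorem 4.3 (Remark S3). We claim Theorem 3.2(c) only for the model stated here.

# Supplementary Materials

## S1 Moment identities

**Proof of Lemma 3.1.** We first condition also on $D\ge j$, and show by backward induction that the two expectations equal $s_j(t,0)$ and $s_j(t,0)r_j(t,0)$. Put $W_{k+1}=1$. We claim that
$$E\{W_{j+1}(t)Y(t)\mid H_j,A_j,D\ge j\}=s_j(t,A_j),$$
$$E\Big[W_{j+1}(t)Y(t)\Big\{\lambda(t)-\sum_{i=j+1}^k\beta_{k-i}A_i\Big\}\Bigm|H_j,A_j,D\ge j\Big]=s_j(t,A_j)\,r_j(t,A_j).$$
For $j=k$ these are the definitions. For $j<k$, condition on $H_{j+1}$, $A_{j+1}$ and $Y(j+1)$. The induction hypothesis replaces the integrands by $Y(j+1)s_{j+1}(t,0)$ and $Y(j+1)s_{j+1}(t,0)r_{j+1}(t,0)$. The claim then follows from Assumption 1c.

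Subtract $\beta_{k-j}A_j$ times the first identity from the second, and multiply both identities by $e^{A_jc(t-j)}$. Equations (1) and (2) complete the induction step. Finally, multiply by $P(D\ge j\mid H_j,A_j)$, which equals $\pi_j$ by Assumption 1a. ∎

Note that $Eg_j(t)\ge e^{-B\tau}$.

Suppose now that $\beta_0=\dots=\beta_{d-1}=0$ for some $d\le M$, which is no restriction when $d=0$. For $l=k-d\ge0$, Lemma 3.1 gives
$$E\{W_l(t)\,dN(t)\mid H_l,A_l\}=g_l(t)\{r_l(t,0)+\beta_dA_l\}\,dt.\tag{S1}$$
If also $\beta_d\neq0$, extend the definitions of $U_m$ and $V_m$, for $m>d$, as follows. Replace $(\mu_k,Z_k)$ by $(\mu_{k-d},Z_{k-d})$, put $\gamma_i=\beta_i/\beta_d$, and start the sum in $V_m$ at $i=d+1$. For $d=0$ nothing changes.

**Lemma S1.** *Let $d$ be the first lag with $\beta_d\ne0$, and let $d<m\le M$. Evaluate $U_m$ at $\alpha_m+x$ and $V_m$ at $\gamma_m+x$, in each case with all other parameters at their true values. Then*
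$$EU_m=\beta_d\int_m^\tau E\{g_{k-m}(t)\Delta_{k-m}e^{xuA_{k-m}}\}\,dt,\tag{S2}$$
$$EV_m=-x\beta_d\int_m^\tau E\{g_{k-m}(t)\sigma_{k-m}^2\}\,dt.\tag{S3}$$
*Both vanish only at $x=0$. More precisely, $EU_m/(x\beta_d)\ge e^{-B\tau-|x|}/(2B)$ for $x\ne0$.*

**Proof.** Put $j=k-m$ and $l=k-d$, so that $j<l$. The quantities $\Delta_j$, $W_j/W_l$ and $A_j,\dots,A_{l-1}$ are functions of $H_l$. By (S1), (3) and (4),
$$E(Z_lW_l\,dN\mid H_l)=\beta_d\,E(W_lY\mid H_l)\,dt,$$
$$E\{(1-\mu_lZ_l)W_l\,dN\mid H_l\}=g_l(t)r_l(t,0)\,dt=E\Big\{W_lY\Big(\lambda-\sum_{i=l}^k\beta_{k-i}A_i\Big)\Bigm|H_l\Big\}\,dt.$$

Changing $\alpha_m$ by $x$ multiplies $W_j$ by $e^{xuA_j}$. The integrand of $EU_m$ is therefore $\beta_dE(\Delta_je^{xuA_j}W_jY)$, and (3) gives (S2).

The integrand of $EV_m$ is
$$E\Big\{\Delta_jW_jY\Big(\lambda-\sum_{i=j}^k\beta_{k-i}A_i-x\beta_dA_j\Big)\Big\},$$
and (3) and (4) give (S3).

For the last claim, let $A'$ be an independent copy of $A_j$ given $H_j$. Then
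$$x^{-1}E(\Delta_je^{xuA_j}\mid H_j)=\frac1{2x}E\{(A_j-A')(e^{xuA_j}-e^{xuA'})\mid H_j\}\ge ue^{-|x|}\sigma_j^2 .$$
Multiplying by $g_j(t)$, taking expectations and integrating gives the bound. ∎

## S2 Identification

**Proof of Theorem 3.2(a).** Let $P$ and $P'$ in $\mathcal M$ give $O$ the same distribution. They then share $\mu_k$, $Z_k$ and $Q_k$ almost surely.

Suppose that $\beta_i=\beta_i'=0$ and $\alpha_i=\alpha_i'$ for all $i<m$, which is vacuous for $m=0$. Put $x=\alpha_m'-\alpha_m$ and $t=m+u$, so that $W_0'(t)=e^{xuA_0}W_0(t)$. Apply (S1) with $d=m$ and $l=0$ under both laws. For almost every $(u,H_0)$,
$$g_0(t)\,e^{xua}\{r_0(t,0)+\beta_ma\}=g_0'(t)\{r_0'(t,0)+\beta_m'a\}$$
for almost every $a$ under the exposure kernel. By Assumption 1d, this includes at least three values of $a$.

The second derivative in $a$ of the left side is
$$g_0(t)\,xu\,e^{xua}\{2\beta_m+xu\,r_0(t,a)\},\qquad\text{where } B^{-1}\le r_0(t,a)\le B .$$
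Suppose $x\ne0$. If $\beta_m=0$, this derivative has no zero on $[0,1]$ for any $u>0$. If $\beta_m\ne0$, it has none for $0<u<2|\beta_m|/(B|x|)$. A strictly convex or strictly concave function cannot agree with an affine function at three points, so $x=0$. Comparing slopes now gives $g_0\beta_m=g_0'\beta_m'$. Hence $\beta_m$ and $\beta'_m$ are both zero or have the same sign.

By induction there are two cases. In the first, $\beta=\beta'=0$ and $\alpha=\alpha'$. In the second, the laws have the same first nonzero lag $d$, the same sign of $\beta_d$, and the same $\alpha_0,\dots,\alpha_d$. Lemma S1 then determines $\alpha_m$ and $\beta_m/\beta_d$ successively for $m>d$, as the unique roots of equations that involve only the law of $O$. ∎

**Proof of Theorem 3.2(b).** By part (a), $W_k$ is identified. Equation (6) then identifies $\beta_0g_k(t)$ for almost every $t$. The function $g_k$ is continuous on $[k,k+1)$, with $g_k(k)=\pi_k$ and $\pi_0=1$. Hence $\beta_0$ and every $\pi_k$ are identified. Part (a) gives $\beta$, and (7) gives the continuous function $S$.

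On $\{D<k\}$, the history $H_k$ has density $1-\pi_k$ with respect to its observed law. There are no later events, and the remaining covariates and exposures follow their kernels. By Assumption 1a these kernels are conditional laws of observed variables. This determines $P(O\in\cdot\,,\,D<k)$ for each $k\le K$. ∎

Part (c) is proved in Section S4.

## S3 Asymptotics: the estimators

In this section constants and $O_P$ terms are uniform over the class in Theorem 4.2(a). We use two facts.

First, the number of events in an interval of length $v$ is stochastically dominated by a Poisson variable with mean $Bv$. Each of its moments is therefore $O(v)$.

Second, the integrands of $U_m$ and $V_m$, and the function $\Gamma$, are bounded together with their first two derivatives in $(\vartheta,\theta)$, for $\vartheta$ in a bounded set and $\theta$ near the truth. This follows from Assumptions 1d and 2.

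**Proof of Theorem 4.1.** *The pilot.* By (5),
$$E\{dN(t)\mid H_0,A_0\}=e^{-\alpha_0tA_0}g_0(t)\{r_0(t,0)+\beta_0A_0\}\,dt\qquad(t<1).$$
Expand the exponential, and use $g_0(t)=1+O(t)$ and the orthogonality properties of $Z_0$ and $Q_0$. This gives
$$E\{Z_0N(v)\}=\beta_0v+O(v^2),\qquad E\{Q_0N(v)\}=-\tfrac12\alpha_0\beta_0E(Q_0^2)\,v^2+O(v^3).$$
The sample versions have errors $O_P\{(v/n)^{1/2}\}=O_P(v^3)$. Estimating $\theta$ adds $O_P(vn^{-1/2})$. Thus $\check\alpha_0-\alpha_0=O_P(v)$.

*The root for $\alpha_0$.* By (5), at the true parameters $EU_0=0$ and
$$E(\partial U_0/\partial\alpha_0)=\beta_0\int_0^\tau u\,E\{g_k(t)Q_k^2\}\,dt,$$
which is bounded away from zero. At the true $\alpha_0$, the fitted function $P_nU_0$ and its derivative are within $O_P(n^{-1/2})$ of these values. Its second derivative is bounded on $[-2B,2B]$ by a constant times $P_nN(\tau)$.

With probability tending to one, $P_nU_0$ is therefore strictly monotone on a fixed neighborhood of $\alpha_0$. It has exactly one root there, at distance $O_P(n^{-1/2})$ from $\alpha_0$. Since the pilot is consistent, this root is $\hat\alpha_0$.

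*The later lags.* Suppose the earlier estimates have errors $O_P(n^{-1/2})$. The fitted function $P_nU_m$ then differs from (S2) by $O_P(n^{-1/2})$, uniformly on $[-2B,2B]$. To see the uniformity, bound the centered average by its value at one point plus the integral of the absolute value of its derivative, and take second moments.

By Lemma S1, a root exists with probability tending to one, and every root is within $O_P(n^{-1/2})$ of $\alpha_m$. The equation for $\gamma_m$ is linear, and (S3) gives $\hat\gamma_m-\gamma_m=O_P(n^{-1/2})$. Hence $\hat\vartheta-\vartheta=O_P(n^{-1/2})$.

*Linearization.* Taylor's formula now gives
$$0=P_n\Psi+J(\hat\vartheta-\vartheta)+J_\theta(\hat\theta-\theta)+O_P(n^{-1}).$$
The function $U_m$ involves only $\alpha_0,\dots,\alpha_m$, and $V_m$ involves only $\alpha$ and $\gamma_1,\dots,\gamma_m$. So $J$ is triangular. Its diagonal is nonzero by the calculation for $U_0$ and Lemma S1. Substituting the expansion of $\hat\theta$ completes the proof. ∎

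**Proof of Theorem 4.2.** (a) Put
$$R(t)=w^{-1}\int_{I_t}S(v)\,dv-S(t),\qquad G(t)=\beta_0\{S(t)+R(t)\}.$$
With the true $\Gamma$, the statistic $\hat G(t)$ has mean $G(t)$ by (7), and variance $O\{1/(nw)\}$. We also have $\sup|\hat\Gamma-\Gamma|=O_P(n^{-1/2})$ and $w^{-1}P_n\int_{I_t}dN=O_P(1)$, so estimating $\Gamma$ adds $O_P(n^{-1/2})$. Hence $\hat G(t)-G(t)=O_P(\delta_n)$.

The variable averaged in $\hat R(t)$ has mean $R(t)$. It is bounded in absolute value by $I(D\in I_t)$, and $P(D\in I_t)\le Bw$. There are two cases.

- If $n_1\le n^{1/3}$, then $\hat R(t)=0$ and $|R(t)|\le Bw=B\delta_n$.
- If $n_1>n^{1/3}$, then $n_1=nw^2$, and $\hat R(t)$ is unbiased with variance at most $Bw/n_1=B\delta_n^2$.

Since $1+R(0)\ge e^{-B}$ and $|\beta_0|\ge b$, part (a) follows from (8) and the uniform bound on $\hat\gamma_m-\gamma_m$.

(b) Here $w=(n_1/n)^{1/2}\to0$ and $n_1w\to\infty$. We have
$$\{1+\hat R(0)\}(\hat\beta_0-\beta_0)=\{\hat G(0)-G(0)\}-\beta_0\{\hat R(0)-R(0)\},$$
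and $\hat R(0)\to0$ in probability. Put $X=w^{-1}\int_0^w\Gamma\,dN$ and $X'=(1-D/w)_+$. Up to $o_P(1)$, the normalized error equals
$$(w/n)^{1/2}\sum_{i\le n}(X_i-EX)+\beta_0(n_1w)^{-1/2}\sum_{i\le n_1}(X_i'-EX').$$

On $[0,w]$ we have $\Gamma=Z_0+O(w)$. Paths with two or more jumps in $[0,w]$, counting death as a jump, have probability $O(w^2)$ and contribute $O(w^2)$ to each moment of $N(w)$. Dominated convergence therefore gives
$$w\operatorname{Var}X\to E\{Z_0^2\lambda(0)\},\qquad w^{-1}\operatorname{Var}X'\to \tfrac13E\{h(0)\},\qquad \operatorname{Cov}(X,X')=O(w).$$
The fourth moments of the independent individual contributions sum to $O\{1/(nw)+1/(n_1w)\}$, which tends to zero. Lyapunov's theorem gives the result. ∎

## S4 Asymptotics: the lower bound

**Proposition S2.** *Let $P\in\mathcal M$ be interior. There are constants $\kappa_0,C>0$ such that, whenever $0<\omega\le1$ and $0<\epsilon\le\kappa_0\omega$, some $P^*\in\mathcal M$ with the same kernels as $P$ has the following properties.*

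*(i) $\alpha^*=\alpha$ and $\beta^*=\beta/(1-\epsilon)$. Also $S^*(t)=(1-\epsilon)S(t)$ for every $t\in(0,\tau)$ with $u\notin(0,\omega)$.*

*(ii) $|\lambda^*-\lambda|+|h^*-h|\le C\epsilon/\omega$.*

*(iii) The chi-squared divergence of $P^*$ from $P$ is at most $C\beta_0^2\epsilon^2\omega$ for the record $O$, and at most $C\epsilon^2/\omega$ for $(O,D\wedge\tau)$.*

**Proof.** Put $\rho=1-\epsilon$, and take $\kappa_0\le1/2$. For a path with event times $t_1<t_2<\cdots$, let
$$p(t)=\prod_{t_i<t}\lambda(t_i)\,\exp\Big\{-\int_0^t(\lambda+h)\Big\}.$$
By the likelihood formula for counting processes (Andersen et al., 1993, Section II.7), this is the density of following that path and being alive at $t$. The dominating measure is built from the kernels and from Lebesgue measure on event times, so it is the same for $P^*$. The formula also holds under any intervention on the exposures.

We will construct functions $\phi$ and $\psi$ of the past such that
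$$p^*=\phi\,p,\qquad \lambda^*p^*=\psi\,\lambda p.\tag{S4}$$

*Step 1: construction.* Write $\langle X\rangle_t=E(X\mid H_k,A_k,D\ge t)$, computed from the intensities of $P$. Set $\phi(0-)=1$. Once $\phi$ is defined before time $k$, put $\zeta_k=\phi(k-)-\rho$, which is a function of $H_k$. For $t\in[k,k+1)$ define
$$z(t)=\frac{\zeta_k\,(1-u/\omega)_+}{s_k(t,0)},\qquad \psi(t)=1+\frac{\beta_0A_k\,z(t)}{\rho\,\lambda(t)}.$$
Note that $z(t)$ depends only on $t$ and $H_k$.

Let $F(t)$ indicate that there is no event in $[k,t)$. If $F(t)=1$, put $\xi(t)=0$. Otherwise put $\xi(t)=\psi(T)-1$, where $T$ is the last event before $t$. Define
$$\phi(t)=1+\xi(t)+F(t)\,\frac{z(t)-\epsilon-\langle\xi(t)\rangle_t}{\langle F(t)\rangle_t}.$$
Then $\phi(k)=\rho+\zeta_k=\phi(k-)$, and $\phi(T+)=\psi(T)$ at each event time $T$. Moreover,
$$\langle\phi(t)\rangle_t=\rho+z(t).\tag{S5}$$
Since $z(t)\to0$ as $t\uparrow k+1$, it follows that
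$$E_k^a\{Y(k+1)\,\zeta_{k+1}\}=0\qquad\text{for all }H_k\text{ and }a.\tag{S6}$$

*Step 2: bounds.* We have $s_k\ge e^{-B}$, $\langle F\rangle_t\ge e^{-2B}$ and $\zeta_0=\epsilon$. Induction over the finitely many periods gives $|\zeta_k|\le C\epsilon$ and
$$|\phi-1|\le C\epsilon,\qquad |\psi(t)-1|\le C|\beta_0|\,\epsilon\,I(u<\omega).\tag{S7}$$

Within a period, the processes $Y$, $YF$ and $Y\xi$ change only at an event or at death, whose total intensity is at most $2B$. Their jumps are bounded by $1$, $1$ and $C\epsilon$. Their means under $E_k^a$ are thus Lipschitz in $t$, with constants $2B$, $2B$ and $2BC\epsilon$. It follows that $\phi$ is Lipschitz between events, and that its derivative satisfies
$$|\dot\phi(t)|\le C\epsilon\{1+\omega^{-1}I(u<\omega)\}.\tag{S8}$$
We set $\dot\phi=0$ where the derivative does not exist.

Now define
$$\lambda^*=\lambda\psi/\phi,\qquad h^*=h+\lambda-\lambda^*-\dot\phi/\phi .$$
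The bounds (S7) and (S8) give (ii). Because $P$ is interior, these intensities satisfy Assumption 1b when $\kappa_0$ is small. Together with the kernels of $P$ they define $P^*$.

Between events, $\log p^*$ and $\log(\phi p)$ have the same derivative. At an event $T$, both $p^*$ and $\phi p$ are multiplied by $\lambda(T)\psi(T)/\phi(T)$. Both start at one and are continuous across period boundaries. This proves (S4).

*Step 3: the structural equations.* By (S4),
$$s_j^*(t,a)=\frac{E_j^a\{Y(t)\phi(t)\}}{\phi(j)},\qquad r_j^*(t,a)=\frac{E_j^a\{Y(t)\lambda(t)\psi(t)\}}{E_j^a\{Y(t)\phi(t)\}},$$
where $\phi(j)=\rho+\zeta_j$ does not depend on $a$.

For $j=k$, equations (S5) and (1) give
$$s_k^*(t,a)=s_k(t,a)\,\frac{\rho+z(t)}{\phi(k)},$$
$$r_k^*(t,a)=\frac{r_k(t,0)+\beta_0a+\beta_0az(t)/\rho}{\rho+z(t)}=\frac{r_k(t,0)}{\rho+z(t)}+\frac{\beta_0}{\rho}\,a .$$

For $j<k$, we have $A_k=0$ under $E_j^a$, so $\psi(t)=1$. By (S5),
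$$E_k^0\{Y(t)\phi(t)\}=\rho\,s_k(t,0)+\zeta_k(1-u/\omega)_+ .$$
Multiply by $Y(k)$ and apply $E_j^a$. The last term vanishes by (S6) for period $k-1$. Hence
$$s_j^*(t,a)=\rho\,s_j(t,a)/\phi(j),\qquad r_j^*(t,a)=r_j(t,a)/\rho .$$
So (1) and (2) hold under $P^*$ with parameters $\beta/\rho$ and $\alpha$.

Finally, $S^*(t)=\rho S(t)+E\{Y(t)z(t)\}$. The last term is zero if $u\ge\omega$. By (S6) it is also zero if $t$ is a positive integer. This proves (i).

*Step 4: divergence for a record.* Let $T$ now be the last event time in $O$, and let $q=p(T+)$. If there is no event, take $T=0$ and $q=1$, and read $\psi(T)$ as $1$.

The individual either survives to $\tau$ or dies in $(T,\tau)$. By Assumption 1a the kernels are the same in both cases. Since $\dot p=-(\lambda+h)p$ on $(T,\tau)$, the density of $O$ is
$$f=p(\tau)+\int_T^\tau hp=q-\int_T^\tau\lambda p .$$
By (S4), the density under $P^*$ is $f^*=\psi(T)q-\int_T^\tau\psi\lambda p$.

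On $(T,\tau)$ we have $p\le q$, and $f\ge p(\tau)\ge qe^{-2B\tau}$. So (S7) gives
$$|f^*/f-1|\le C|\beta_0|\,\epsilon\,\{I(\mathcal E)+\omega\},$$
where $\mathcal E$ is the event that some event time has fractional part below $\omega$. Since $P(\mathcal E)\le B\tau\omega$, the first bound in (iii) follows.

*Step 5: divergence for a linked record.* The likelihood ratio of $(O,D\wedge\tau)$ is $\phi(\tau-)$ for a survivor and $\phi(D)h^*(D)/h(D)$ otherwise. The hazard $h$ is bounded away from zero because $P$ is interior.

By (S7) and (S8), the ratio is within $C\epsilon$ of one unless $D<\tau$ and $D$ has fractional part below $\omega$. That event has probability at most $B\tau\omega$, and on it the ratio is within $C\epsilon/\omega$ of one. This gives the second bound in (iii). ∎

For the target time $t$, put $\omega_0=u$ if $u>0$ and $\omega_0=1$ otherwise. If the target is $\beta_m$, put $\omega_0=1$.

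**Proof of Theorem 3.2(c).** Apply Proposition S2 with $\omega=\omega_0$. Since $\beta_0=0$, the divergence for $O$ in (iii) is zero. The stated parameter values are given by (i). ∎

**Proof of Theorem 4.3.** We use Le Cam's two-point argument. Take $\omega=\omega_0w$ and $\epsilon=\kappa\omega_0\delta_n$. Since $nw^3\ge1$, we have $\delta_n\le w$, and so $\epsilon/\omega\le\kappa$. For small $\kappa$, Proposition S2 therefore applies and gives intensities within $\eta$ of those of $P$. By (i), the two values of the target differ by at least $\epsilon|\nu(P)|$.

Kullback–Leibler divergence is additive over individuals and is bounded by chi-squared divergence. For the whole data set it is therefore at most
$$C\Big(n\epsilon^2\omega+\frac{n_1\epsilon^2}{\omega}\Big)\le C\kappa^2\Big(1+\frac{n_1}{nw^2}\Big)\le2C\kappa^2 .$$
Choose $\kappa$ so that this is at most $1/2$. By Pinsker's inequality the total variation distance is then at most $1/2$.

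Put $c_0=\kappa\omega_0|\nu(P)|/2$. The events $\{|\hat\nu-\nu(P)|<c_0\delta_n\}$ and $\{|\hat\nu-\nu(P^*)|<c_0\delta_n\}$ are disjoint. The two error probabilities thus sum to at least $1/2$, and one of them is at least $1/4$. ∎

**Remark S3 (Exposures before entry).** Suppose (1) and (2) are also imposed for $j<0$, and the cohort consists of those alive at time $0$. Put $\phi=\psi=1$ before time $0$. In period $0$ only, replace the definitions in Step 1 by
$$z(t)=\epsilon(1-t/\omega)_+,\qquad \psi(t)=1+z(t)/\rho .$$
These functions are deterministic. For $t\in[0,1)$ and every $j\le0$, equation (S5) then gives $s_j^*=(\rho+z)s_j$ and $r_j^*=r_j/\rho$. The argument for later periods is unchanged. Proposition S2 holds with the factor $\beta_0^2$ removed from (iii), which is all that the proof of Theorem 4.3 uses.
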